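# Dynamic Servers with Free Deletion: The Competitive Ratio of Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *dynamic servers* problem of Charikar, Halperin, and Motwani, requests in a metric space are served by servers that can be moved and cloned, and the algorithm pays for both distance and rent. We study the version with uniform rent and free deletion, which models content distribution. We determine its competitive ratio in every metric space $\mathcal M$, up to universal constant factors. The ratio is
$$\Theta\big(\beta+\sqrt{\gamma}\,\big),$$
where $\beta$ is the optimal competitive ratio for online Steiner tree in $\mathcal M$ and $\gamma$ is the ratio of the greedy Steiner algorithm in $\mathcal M$. The formula holds for deterministic algorithms, and also for randomized algorithms when $\beta$ is the randomized Steiner ratio. Requests may arrive at arbitrary real times; the formula also holds for integer times if all distances are at least 1.

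For $n$ requests, we obtain an $O(\sqrt{\log n})$-competitive algorithm on every weighted tree, extending a bound known for the line. We also obtain a tight randomized lower bound of $\Omega(\sqrt{\log n})$ on the line. The main tool is an online partition of the requests into nearly simultaneous clusters, whose spanning trees together cost at most a constant times the optimum.

## 1 Introduction

Charikar, Halperin, and Motwani [5] proposed a server problem in which the number of servers may vary and each server is charged rent. They considered both paid and free deletion of servers. We treat free deletion, with the same rent at all places and times.

For $n$ requests the problem has an $O(\log n)$-competitive algorithm [5], and in some metric spaces nothing better is possible. On the line, however, the deterministic ratio is $\Theta(\sqrt{\log n})$ [4, 9]. We ask which properties of a metric space determine its ratio.

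The answer involves two quantities, neither of which refers to time or rent. Let $\beta_n$ be the optimal ratio for online Steiner tree in the given space, and let $\gamma_n$ be the ratio of the greedy algorithm for that problem. We prove that the optimal ratio for dynamic servers is
$$\Theta\big(\beta_n+\sqrt{\gamma_n}\,\big).$$
The first term is the price of not knowing *where* requests will appear. The second is the price of not knowing *when*. The two prices add rather than multiply, and randomization can reduce only the first. For free deletion, this answers the question of [5] about the value of randomization in terms of the same question for Steiner trees.

Section 2 defines the model and states the theorem, and Section 3 recalls the space-time view of a solution. In Section 4 we partition the requests online into clusters that can be treated as separate Steiner tree instances. This step loses only a constant factor, with no assumption on the metric. Section 5 turns any online Steiner tree algorithm into an algorithm for dynamic servers, and Section 6 proves the matching lower bound. Section 7 specializes the formula. For example, a connected unweighted network of diameter $\Delta\ge2$ has ratio $\Theta(\beta+\sqrt{\log\Delta})$.

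Our theorem does not cover paid deletion, or rents that depend on location or time.

**Motivation and Applications.** In video-on-demand [10] and web replication, a server is a stored copy of a file. Movement is transmission, rent is storage, and discarding a copy costs nothing. A provider operates one particular network, so a lower bound for some other network says little about what it can achieve. Our reduction shows that a good online multicast algorithm for that network is all it needs. The storage policy can then be chosen by a general rule, and the result is optimal for that network up to a constant.

**Previous Work.** The upper bound of [5] is $O(\min\{\log n,\log\rho\})$, where $\rho$ is the ratio of the largest to the smallest distance. Bar-Yehuda, Kantor, Kutten, and Rawitz [2] obtained a logarithmic ratio for content distribution in general networks, with a matching worst-case lower bound by reduction from online Steiner tree. On the line, Berman and Coulston [4] proved a deterministic lower bound of $\Omega(\sqrt{\log n})$. Kantor and Kutten [9] matched it, and proved a randomized lower bound of $\Omega(\sqrt[3]{\log n})$. Constant ratios are known for uniform metrics; see [12]. We know of no earlier sublogarithmic bound for general trees. For file allocation, which has no rent, Bartal, Fiat, and Rabani [3] gave a reduction to online Steiner tree on the same network.

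Several of our ingredients are borrowed. From [5] we take Algorithm Counter with its cone invariant, and the idea of charging disjoint pieces of monotone paths, which underlies their Algorithm Triangle. Spacing stored copies more widely, to balance rent against service cost, is the idea of [9]. Our nested balls resemble the cores in Schul's work on the analyst's traveling salesman problem [11], and our spanning tree bound uses moats in the manner of [6].

## 2 The Dynamic Servers Problem

Fix a metric space $(\mathcal M,d)$ with at least two points, and a bound $n\in\{1,2,\ldots,\infty\}$. Both are known to the algorithm.

An instance starts with one server at an *origin* $p_0$ at time $t_0=0$. Requests $(p_1,t_1),\ldots,(p_m,t_m)$ follow, where $m\le n$ is finite and $0\le t_1\le\cdots\le t_m$ are real. Request $j$ is revealed at time $t_j$. A server must be brought to $p_j$ at that time, before the next request is revealed.

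A server can be *moved* instantly, at a cost equal to the distance. It can be *cloned* or *deleted* for free, provided that some server remains. Each server costs one unit of rent per unit of time during $[0,t_m]$. A solution uses finitely many operations, and OPT is the infimum of the costs of all solutions.

An online algorithm is $c$-competitive if its cost is at most $c\cdot\mathrm{OPT}$ on every instance. Let $R_n$ be the infimum of the achievable values of $c$. Integer times and additive constants are treated in Section 7.1.

In the *online Steiner tree* problem, terminals $q_0,\ldots,q_m\in\mathcal M$, with $m\le n$, arrive one by one. The algorithm keeps them connected by buying edges between points of $\mathcal M$, each at the price of its length. Its cost is compared with the *Steiner cost* of the terminals, the infimum length of a graph connecting them. Let $\beta_n$ be the optimal ratio. Let $\gamma_n$ be the ratio of the *greedy* algorithm, which joins each terminal to a nearest earlier terminal. Then $1\le\beta_n\le\gamma_n$, and $\gamma_n=O(\log n)$ [1, 8].

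The symbols $R_n$ and $\beta_n$ may both refer to deterministic algorithms, or both to randomized algorithms against an oblivious adversary. Our results hold under either reading.

**THEOREM 2.1.** *There is a universal constant $C$ such that, with uniform rent and free deletion, for every $\mathcal M$ and $n$,*
$$\max\{\beta_n,\ \sqrt{\gamma_n}/23\}\ \le\ R_n\ \le\ C\,(\beta_n+\sqrt{\gamma_n}).$$

We will use the following standard fact.

**LEMMA 2.1.** *Suppose a graph of length $L$ connects a set of at least two points. Give each of these points a weight no larger than its distance to the others. Then the total weight is at most $2L$.*

*Proof.* There is a closed tour of the points of length at most $2L$. Each weight is at most the length of the step leaving its point. □

We will also use the *farthest-first order* $u_0,u_1,\ldots$ of a finite set [7]. Here $u_0$ is arbitrary, and $u_l$ maximizes the distance $\tau_l$ to $\{u_0,\ldots,u_{l-1}\}$. Thus every point of the set is within $\tau_l$ of $\{u_0,\ldots,u_{l-1}\}$, and the greedy algorithm pays $\sum_l\tau_l$ on this order.

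## 3 The Space-Time Product Formulation

As in [5, 10], we view requests as points of $\mathcal M\times\mathbb R$, with distance
$$D((p,t),(q,u))=d(p,q)+|t-u|.$$
We refer to requests by their indices and count the origin as request 0. The *radius* of request $j\ge1$ is
$$r_j=\min_{k<j}D(j,k).$$
We will repeatedly use that $r_j\le D(j,k)$ whenever $k<j$. A request of radius zero repeats an earlier one in both place and time. Our algorithm will already have a server there (Lemma 5.1), so we discard such requests.

**LEMMA 3.1.** *Every solution determines a finite tree $F$ of line segments, whose length $|F|$ is the cost of the solution. The tree is rooted at the origin and contains all requests. The distance $D$ and the time $t(\cdot)$ extend to $F$, and*
$$|t(z)-t(z')|\le D(z,z')\le\text{the length of the path from $z$ to $z'$ in $F$}.$$
*Time never decreases along a path leading away from the root.*

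*Proof.* Embed the finitely many locations used by the solution isometrically in some $\ell_\infty^N$. In $\ell_\infty^N\times\mathbb R$, draw each move as a horizontal segment and each period of waiting as a vertical segment. Join the trajectory of each clone to that of its parent at the point of cloning. Make no other identifications, even where trajectories meet. □

In Sections 4 and 5, $F$ is the tree of an arbitrary solution. Upper bounds in terms of $|F|$ are therefore upper bounds in terms of OPT.

## 4 Partitioning the Requests

Algorithm Leader divides requests $1,\ldots,m$ online into *leaders* and *followers*. Each leader $i$ has a cluster $S_i$, consisting of $i$ and its followers. For $\lambda>0$, the *$\lambda$-parent* of a request $j$ is the last leader $i<j$ with $D(i,j)\le\lambda r_i$, if there is one.

**Algorithm Leader.** If request $j$ has a $\frac14$-parent $i$, and
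$$D(i,j)\le r_i/48\qquad\text{and}\qquad t_j-t_i\le r_j/2,\tag{4.1}$$
then $j$ becomes a follower of $i$. Otherwise $j$ becomes a leader.

For a follower $j$ of $i$, define its *age* and its *gap* by
$$a_j=t_j-t_i,\qquad \delta_j=\min\{d(p_j,p_k):k\in S_i,\ k<j\}.$$
Since $2a_j\le r_j\le\delta_j+a_j$, we have $a_j\le\delta_j$ and $\delta_j>0$. Let $\mathrm{mst}(S_i)$ be the length of a minimum spanning tree of $S_i$ under $D$. This is an upper bound on the length of a minimum spanning tree of the cluster's locations in $\mathcal M$.

**THEOREM 4.1.** *In every metric space, Algorithm Leader guarantees:*

1. $\sum_{\text{leaders }i}r_i\le96\,\mathrm{OPT}$;
2. $\sum_{\text{leaders }i}\mathrm{mst}(S_i)\le100\,\mathrm{OPT}$;
3. $\sum_{j\in S_i\setminus\{i\}}\sqrt{a_j\delta_j}\le14\,\mathrm{mst}(S_i)$ *for every leader $i$.*

We need two lemmas. The first says that a cluster stays away from all later leaders.

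**LEMMA 4.1.** *If $i<b$ are leaders, then $D(b,S_i)>r_b/4$.*

*Proof.* Let $j\in S_i$. If $j<b$, then $D(b,j)\ge r_b$. If $j>b$ and $D(b,j)\le r_b/4$, then the $\frac14$-parent of $j$ would be $b$ or a later leader, rather than $i$. □

The second says that a later leader near $i$ lies close to a child of $i$.

**LEMMA 4.2.** *Let $0<\lambda\le\frac14$, and let $i<k$ be leaders with $D(i,k)\le\frac23\lambda r_i$. There is a leader $b$ with $i<b\le k$, whose $\lambda$-parent is $i$, such that*
$$r_b\ge r_k,\qquad D(b,k)\le\tfrac43\lambda r_b,\qquad D(b,i)\le\tfrac32D(k,i).$$

*Proof.* Let $b$ be the first leader in $(i,k]$ that satisfies the first two inequalities. It exists because $k$ satisfies them. Since $r_b\le D(b,i)$,
$$D(b,i)\le D(k,i)+\tfrac43\lambda r_b\le D(k,i)+\tfrac13D(b,i).$$
This gives the third inequality, and hence $D(b,i)\le\lambda r_i$. So $b$ has a $\lambda$-parent $b'$ with $i\le b'<b$.

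We have $r_b\le D(b',b)\le\lambda r_{b'}$. Therefore $r_{b'}\ge r_k$ and
$$D(b',k)\le\lambda r_{b'}+\tfrac43\lambda^2r_{b'}\le\tfrac43\lambda r_{b'}.$$
By the choice of $b$, this forces $b'=i$. □

*Proof of Theorem 4.1, part 1.* The path in $F$ from a leader $i$ back to the origin has length at least $r_i$. Call its initial portion of length $r_i/96$ the *tail* of $i$. It suffices to show that the tails are disjoint.

Suppose that the tails of leaders $i<k$ share a point $z$. Then $D(i,k)\le(r_i+r_k)/96$. Since $r_k\le D(i,k)$, it follows that $D(i,k)\le r_i/95$. Also $t(z)\le t_i$, so
$$t_k-t_i\le t_k-t(z)\le r_k/96.$$
Lemma 4.2 with $\lambda=\frac14$ gives a leader $b$ whose $\frac14$-parent is $i$, with
$$D(b,i)\le\tfrac32\cdot\frac{r_i}{95}\le\frac{r_i}{48},\qquad t_b-t_i\le t_k-t_i\le\frac{r_b}{96}.$$
By (4.1), $b$ would have become a follower of $i$, a contradiction.

*Part 2.* The *owner* of a point $z\in F$ is the last leader $k$ with $D(z,k)\le r_k/24$, if there is one. Let $F_k$ be the part of $F$ owned by $k$. These parts are disjoint. Let $\mathrm{ch}(i)$ be the set of leaders whose $\frac1{16}$-parent is $i$. These sets are also disjoint. We prove that
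$$\mathrm{mst}(S_i)\le4|F_i|+\sum_{b\in\mathrm{ch}(i)}r_b.\tag{4.2}$$
Summing over $i$ and applying part 1 then gives the bound $100|F|$.

Write $S=S_i$. Let $\kappa(u)$ be the number of components of the graph on $S$ that joins all pairs at distance at most $u$. By (4.1), $\kappa(u)=1$ for $u\ge r_i/48$. Kruskal's algorithm gives
$$\mathrm{mst}(S)=\int_0^\infty(\kappa(u)-1)\,du\le4\int_0^{r_i/192}\kappa(4x)\,dx.\tag{4.3}$$

Fix $0<x<r_i/192$ and a component $K$ at threshold $4x$. The tree $F$ contains both $K$ and the origin, and the origin is at distance at least $47r_i/48$ from $K$. Hence some $z\in F$ has $D(z,K)=x$. Choose one such point as the *witness* of $K$.

Different components are more than $4x$ apart. Thus $D(z,S)=x$, and the witnesses of different components are more than $2x$ apart. Moreover, $D(z,i)\le x+r_i/48\le5r_i/192$. So $z$ has an owner $k\ge i$.

Suppose that $k>i$. Then
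$$D(k,i)\le\frac{5r_i}{192}+\frac{r_k}{24}\le\frac{5r_i}{192}+\frac{D(k,i)}{24},$$
which implies $D(k,i)\le r_i/24$. Lemma 4.2 with $\lambda=\frac1{16}$ supplies $b\in\mathrm{ch}(i)$ with
$$D(z,b)\le r_k/24+r_b/12\le r_b/8.$$
Charge $z$ to $b$. We have $|x-D(b,S)|\le r_b/8$, so Lemma 4.1 gives $x>r_b/8$. Two witnesses charged to $b$ would be within $r_b/4<2x$ of each other. Hence, for this $x$, at most one witness is charged to $b$. We conclude that
$$\kappa(4x)\le\#\{z\in F_i:D(z,S)=x\}+\#\{b\in\mathrm{ch}(i):|x-D(b,S)|\le r_b/8\}.$$

Now integrate over $x$. The function $D(\cdot,S)$ is piecewise linear and 1-Lipschitz on $F$, so the first term contributes at most $|F_i|$. Each $b$ contributes at most $r_b/4$ to the second. With (4.3), this proves (4.2).

*Part 3.* Followers of age zero contribute nothing. Put each other follower $j$ of $i$ in the class $l\ge0$ for which $2^{-l-1}<a_j/\delta_j\le2^{-l}$. Ages are nondecreasing within a cluster. So if $j<k$ are in class $l$, then
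$$d(p_j,p_k)\ge\delta_k\ge2^la_k\ge2^la_j>\delta_j/2.$$
Each $p_j$ in the class is therefore at distance at least $\delta_j/2$ from the rest of the class, and also from $p_i$. By Lemma 2.1, the gaps in the class sum to at most $4\,\mathrm{mst}(S_i)$. The class contributes at most $4\cdot2^{-l/2}\,\mathrm{mst}(S_i)$, and $4\sum_{l\ge0}2^{-l/2}<14$. □

In passing, this gives a constant-factor offline approximation in our model. Reach each leader $i$ from its nearest earlier request. At time $t_i$, spread servers along a minimum spanning tree of the cluster's locations, and keep one at each $p_j$ until time $t_j$. The cost is at most $\sum r_i+\sum\mathrm{mst}(S_i)+\sum a_j=O(\mathrm{OPT})$.

## 5 The Online Problem

We may assume that $\gamma_n$ is finite. Let $\mathcal B$ be an online Steiner tree algorithm that is $\beta$-competitive on sequences of up to $n+1$ terminals. Let $\gamma\ge\gamma_n$, and set $A=\sqrt\gamma$. Quotients by $n$ are zero when $n=\infty$.

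Algorithm Trail keeps two kinds of stationary servers. *Sentinels* stay near past requests, at a spacing of about $A$ times the elapsed time. *Markers* stay along the paths bought by $\mathcal B$, at the much wider spacing of $\gamma$ times the elapsed time. Using two spacings is what keeps $\beta$ and $A$ from multiplying.

**Sentinels.** We run Algorithm Counter of [5] with its clock sped up by a factor of $A$. Every request, including the origin, leaves a sentinel at its location once it has been served. Each sentinel $s$ has a counter $c(s)$, which starts at zero and grows at unit rate. Whenever distinct sentinels $s,s'$ satisfy
$$c(s')\ge c(s)\qquad\text{and}\qquad A\,c(s')\ge d(s,s'),$$
we delete $s'$ and reset $c(s)$ to zero. We repeat until the rule no longer applies. At that point all distinct sentinels satisfy
$$d(s,s')>A\max\{c(s),c(s')\}.\tag{5.1}$$

**Leaders.** Requests are classified by Algorithm Leader. A leader $i$ is served by a clone of the nearest server. It starts a fresh simulated copy of $\mathcal B$, with first terminal $p_i$, and a tree $T_i=\{p_i\}$.

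**Followers.** For a follower $j$ of $i$, give $p_j$ to the copy of $\mathcal B$ started by $i$. In the graph bought by that copy, choose a simple path $P_j$ from $p_j$ to $T_i$ that meets $T_i$ only at its last vertex $v_j$. Let $y_j$ be its length, possibly zero, and add $P_j$ to $T_i$.

Clone a server nearest to the set $\{p_j,v_j\}$. Move the clone to the nearer end of $P_j$, then along $P_j$ to the other end, and delete it. On the way it serves the request and leaves the sentinel at $p_j$.

It also leaves markers. List the vertices of $P_j$ in farthest-first order $u_0=p_j,u_1,\ldots$, with distances $\tau_1,\tau_2,\ldots$. For each $u_l$ with $1\le l\le n$, a marker is kept at $u_l$ for $\tau_l/\gamma$ units of time.

**THEOREM 5.1.** *Algorithm Trail is $O(\beta+\sqrt\gamma)$-competitive in every metric space. It is deterministic if $\mathcal B$ is.*

Lemma 5.2 below bounds the movement cost and the rent of the markers. Lemma 5.4 bounds the rent of the sentinels. Together they prove the theorem. Taking $\gamma=\gamma_n$ and $\beta=2\beta_n$ gives the upper bound in Theorem 2.1.

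We begin with the cone invariant of [5].

**LEMMA 5.1.** *At any time $t$ after request $k$ has been served, some sentinel $s$ satisfies*
$$d(p_k,s)\le A\,(t-t_k-c(s)).$$

*Proof.* Initially the sentinel left by $k$ qualifies. The right side is unchanged as time passes, and it does not decrease when $c(s)$ is reset. If a qualifying sentinel $s'$ is deleted in favor of $s$, then $d(p_k,s)\le d(p_k,s')+A\,c(s')\le A(t-t_k)$, and $c(s)$ becomes zero. □

**LEMMA 5.2.** *The expected cost of movement and of renting markers is $O(\beta+A)\cdot\mathrm{OPT}$.*

*Proof.* Let $i$ be a leader and let $k<i$ attain its radius. By Lemma 5.1, serving $i$ costs at most $d(p_i,p_k)+A(t_i-t_k)\le Ar_i$. By Theorem 4.1, all leaders together cost at most $96A\cdot\mathrm{OPT}$.

Now fix a cluster $S_i$, and let $L_i$ be the sum of $y_j$ over its followers. The paths $P_j$ are edge-disjoint, and the partition does not depend on the random choices of $\mathcal B$. Hence $\mathbb E[L_i]\le\beta\,\mathrm{mst}(S_i)$.

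The sum $\sum_{l\le n}\tau_l$ for $P_j$ is the greedy cost of at most $n+1$ points whose Steiner cost is at most $y_j$. So the markers on $P_j$ cost at most $y_j$ in rent. Traversing $P_j$ costs another $y_j$.

It remains to bound the cost of reaching each path. We claim that at time $t_k+x$, every vertex of an earlier path $P_k$ has a server within distance $2\gamma x+y_k/n$. By Lemma 5.1, its first vertex $u_0$ has a sentinel within $Ax\le\gamma x$. If all its other vertices have markers, we are done. Otherwise, let $u_l$ be the first of them without one. Every vertex is within $\tau_l$ of $\{u_0,\ldots,u_{l-1}\}$. Either the marker at $u_l$ has expired and $\tau_l\le\gamma x$, or $l=n+1$. In the latter case $P_k$ contains $n+2$ points at mutual distances at least $\tau_l$, so $\tau_l\le y_k/n$. This proves the claim.

When follower $j$ arrives, $v_j$ is either $p_i$ or a vertex of an earlier path of the cluster. So $v_j$ has a server within $2\gamma a_j+L_i/n$. By Lemma 5.1, $p_j$ has a server within $\delta_j+Aa_j$. Since $a_j\le\delta_j$, reaching $P_j$ costs at most
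$$\frac{L_i}{n}+Aa_j+\min\{\delta_j,\,2\gamma a_j\}\le\frac{L_i}{n}+3A\sqrt{a_j\delta_j}.$$
By part 3 of Theorem 4.1, the followers of $i$ cost at most $3L_i+42A\,\mathrm{mst}(S_i)$ in total. Sum over $i$ and apply part 2. □

### 5.1 The Rent of the Sentinels

Requests that travel along a walk leave sentinels behind them at many scales. We first show that $\gamma$ limits the total over all scales.

A *walk* is a finite sequence of points of $\mathcal M$, and its *steps* are the consecutive pairs. Let $\nu(x)$ be the largest number of subwalks, no two sharing a step, each of which has its endpoints at distance at least $x$.

**LEMMA 5.3.** *Suppose a walk of length $X$ visits at most $n+1$ distinct points. For every $x_0>0$,*
$$\sum_{x\in\{2^ix_0\,:\,i\in\mathbb Z\}}x\,\nu(x)\le332\,\gamma X.$$

*Proof.* Set $g=\lceil80\gamma\rceil$. Fix $x$, put $\sigma=2^{-g}x$, and call a step *long* if its length exceeds $\sigma$.

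Consider a subwalk whose endpoints are at least $x$ apart. Let $b$ be the sum of $\min\{|e|,x\}$ over its long steps $e$. Mark its first point $w$. Then repeatedly mark the next point that is at distance at least $\sigma$ from the last mark. Let $q$ be the number of marks after $w$. We claim that
$$x\le2b+\sigma q/2.\tag{5.2}$$

Suppose not. Then $b<x/2$ and $q<2x/\sigma$. In particular, the long steps have total length less than $x/2$. The distance between consecutive marks is at most $\sigma$ plus the length of the last step between them. So the marks have Steiner cost at most $2\sigma q+x/2<9x/2$.

Along the subwalk, the function $f=d(w,\cdot)$ goes from 0 to at least $x$. The values in $[0,x]$ crossed by long steps have measure less than $x/2$. Every other value in $[0,x]$ is within $\sigma$ of the value of $f$ at a point of the subwalk, and hence within $2\sigma$ of its value at a mark.

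Suppose that all marks lie within distance $\tau$ of some $l$ of them. Then $l$ intervals of radius $\tau+2\sigma$ cover a set of measure at least $x/2$. Therefore
$$\tau\ge\frac{x}{4l}-2\sigma\ge\frac{x}{8l}\qquad\text{for }1\le l\le2^{g-4}.$$
On the marks in farthest-first order, the greedy algorithm thus pays at least
$$\frac x8\sum_{l=1}^{2^{g-4}}\frac1l\ge\frac{(g-4)x}{16}.$$
Its ratio exceeds $(g-4)/72>\gamma$, a contradiction. This proves (5.2).

Apply (5.2) to $\nu(x)$ step-disjoint subwalks. The pieces between consecutive marks are step-disjoint and count toward $\nu(\sigma)$. Hence
$$x\,\nu(x)\le2\sum_{e:\,|e|>2^{-g}x}\min\{|e|,x\}+\tfrac12\,\sigma\,\nu(\sigma).$$
Let $V$ be the sum in the lemma, which is finite. For a fixed step $e$, the terms $\min\{|e|,x\}$ with $x<2^g|e|$ add up to at most $(g+2)|e|$. Summing over $x$ gives $V\le2(g+2)X+V/2$. So $V\le4(g+2)X\le332\gamma X$. □

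**LEMMA 5.4.** *The rent of the sentinels is $O(A)\cdot\mathrm{OPT}$.*

*Proof.* Let $e_k$ be the time at which the sentinel of request $k$ is deleted, or $t_m$ if it survives. Let $\ell_k$ be its final counter value, so that $t_k\le e_k-\ell_k$. The rent equals the total growth of all counters. A reset erases no more than the final value of the sentinel deleted at that moment. So the rent is at most $2\sum_k\ell_k$.

Ignore sentinels with $\ell_k=0$. For the others, let the *class* $h_k$ be the power of two with $h_k\le\ell_k<2h_k$. The rent is at most $4\sum_kh_k$. For $k$ of class $h$, define the box
$$Q_k=\{(p,t):\ d(p,p_k)<Ah/2,\ \ t_k-h/2<t\le e_k-h/2\}.$$
It contains request $k$ and does not contain request $m$. We need two facts.

*(a) No request $j$ has $d(p_j,p_k)<Ah/2$ and $e_k-h/2<t_j<e_k$.* At such a time the counter of $k$ exceeds $h/2$. Once $j$ is served, Lemma 5.1 gives a sentinel at $p_j$ with counter zero. This contradicts (5.1).

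*(b) Boxes of the same class are disjoint.* Let $k\ne k'$ have class $h$, with $e_k\le e_{k'}$. If $t_{k'}\ge e_k$, the boxes are disjoint in time. Otherwise both sentinels are present just before time $e_k$, and (5.1) gives $d(p_k,p_{k'})\ge A\ell_k\ge Ah$.

By doubling $F$ and shortcutting, we obtain a tour that starts and ends at request $m$ and visits every other request once. Let $X$ be its length in $\mathcal M$, and let $Y$ be the sum of the absolute time differences of its steps. Then $X+Y\le2|F|$. Let $\nu$ refer to the projection of this tour to $\mathcal M$.

Let $J_k$ be the maximal stretch of consecutive requests on the tour that contains $k$ and lies in $Q_k$. Call the requests just before and just after $J_k$ its *exits*. By (b), stretches of the same class are disjoint. Assign each $k$, of class $h$, to the first of the following cases that applies.

*Case 1: some exit is at distance at least $Ah/2$ from $p_k$ in $\mathcal M$.* Take the subwalk between $k$ and that exit. Within one class, the subwalks that run forward from their requests are step-disjoint, and so are those that run backward. So at most $2\nu(Ah/2)$ sentinels of class $h$ fall in this case. By Lemma 5.3, the contribution to $\sum h_k$ is at most
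$$\sum_h2h\,\nu(Ah/2)=O(\gamma/A)\,X.$$

*Case 2: some exit has time greater than $e_k-h/2$.* By (a), its time is at least $e_k$. So the step between $J_k$ and this exit has time difference $\theta\ge h/2$. Charge $h$ to that step. A step is charged at most twice per class, and only by classes $h\le2\theta$. It therefore receives at most $8\theta$, and this case contributes at most $8Y$.

*Case 3: both exits have time at most $t_k-h/2$.* Charge $h$ to the request of largest index in $J_k$, which we call its *peak*. A peak $j$ is charged at most once per class. So it receives at most $2H_j$, where $H_j$ is the largest class that charges it. Let $J_k$ be the stretch responsible for that largest charge.

For $u\in(t_j-H_j/2,\,t_j)$, consider the maximal stretch of the tour around $j$ in which all times exceed $u$. Since $t_j\ge t_k$, it lies within $J_k$, so $j$ is its request of largest index. It is followed by a step that crosses time $u$. For a fixed $u$, different peaks thus give different steps. Integrating over $u$ yields $\sum_jH_j/2\le Y$. This case contributes at most $4Y$.

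In total, $\sum_kh_k\le O(\gamma/A)X+12Y=O(A)|F|$. □

## 6 Lower Bound for Online Algorithms

The two lemmas of this section complete the proof of Theorem 2.1. The first is the familiar reduction from online Steiner tree; compare [2].

**LEMMA 6.1.** $R_n\ge\beta_n$.

*Proof.* Take $q_0$ as the origin and request $q_1,\ldots,q_m$ in order, all at time 0. The moves of the online algorithm, bought as edges, keep the terminals connected. The offline cost is at most their Steiner cost. □

Earlier lower bounds on the line use requests at many spatial scales [4, 5, 9]. We take the scales from a bad sequence for the greedy algorithm, and decide by an independent coin whether each scale is requested.

**LEMMA 6.2.** *$R_n\ge\sqrt{\gamma_n}/23$, even for randomized algorithms.*

*Proof.* Take terminals $q_0,\ldots,q_m$, with $m\le n$, Steiner cost $Z>0$, and greedy cost $G$. It suffices to prove that $R_n\ge\sqrt{G/Z}/23$.

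Let $N_i$ be the set of terminals for which the greedy algorithm pays an amount in $[2^i,2^{i+1})$. Put
$$w_i=2^i|N_i|,\qquad W=\sum_iw_i>G/2.$$
The points of $N_i\cup\{q_0\}$ are at mutual distances at least $2^i$, so Lemma 2.1 gives $w_i\le2Z$. If $W<Z$, the claim follows from $R_n\ge1$. Otherwise, let $\varepsilon=\sqrt{Z/W}$.

The origin is $q_0$. Let $N_I$ be the nonempty class of largest index. At time $\varepsilon2^i$, the adversary requests all of $N_i$. It does so independently with probability $\varepsilon$ for each $i<I$, and with certainty for $i=I$. There are at most $m$ requests.

An offline solution spreads servers to all terminals at time 0. It keeps one at each point that will be requested, until that request arrives. Thus
$$\mathbb E[\mathrm{OPT}]\le Z+\varepsilon^2W+\varepsilon w_I\le4Z.$$

Now fix a nonempty class $N_i$. Condition on the algorithm's random bits and on the coins of the earlier classes. This determines the algorithm's behavior during the open interval $(\varepsilon2^{i-1},\varepsilon2^i)$.

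If it has at least $|N_i|/2$ servers throughout this interval, it pays rent at least $\varepsilon w_i/4$.

Otherwise, it has fewer than $|N_i|/2$ servers at some moment of the interval. With probability at least $\varepsilon$, the class is then requested. If one of these servers and its subsequent clones serve $l\ge1$ points of $N_i$, they move a total distance of at least $(l-1)2^{i-1}$, by Lemma 2.1. The movement cost is then at least $(|N_i|/2)\,2^{i-1}=w_i/4$.

In both cases the expected cost during $(\varepsilon2^{i-1},\varepsilon2^i]$ is at least $\varepsilon w_i/4$. These intervals are disjoint. Hence
$$R_n\ge\frac{\varepsilon W/4}{4Z}=\frac1{16}\sqrt{\frac WZ}\ge\frac1{23}\sqrt{\frac GZ}.\qquad\square$$

## 7 Networks, Trees, and the Line

Suppose that $\mathcal M$ contains an isometric copy of $2^k+1$ equally spaced points on a line, where $2^k\le n$. Present the two endpoints, followed by successive rounds of midpoints. This shows that $\gamma_n\ge1+k/2$.

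Conversely, suppose that all distances lie in $[1,\Delta]$. Then there are at most $1+\log_2\Delta$ classes in the proof of Lemma 6.2, each with $w_i\le2Z$. So $\gamma_n\le4(1+\log_2\Delta)$. Applying the first observation to a shortest path, and recalling that $\gamma_n=O(\log n)$, we obtain the following.

**COROLLARY 7.1.** *For $n\ge2$, every connected unweighted graph of diameter $\Delta\ge2$ has*
$$R_n=\Theta\Big(\beta_n+\sqrt{\log\min\{n,\Delta\}}\Big).$$

In a weighted tree, with servers allowed at every vertex, $\beta_n=1$. Indeed, the minimal subtree containing the terminals can be maintained online.

**COROLLARY 7.2.** *For $n\ge2$, every weighted tree has deterministic and randomized ratio $\Theta(\sqrt{\gamma_n})$, which is $O(\sqrt{\log n})$. On the real line, and on a path with $n$ unit edges, every randomized algorithm has ratio $\Omega(\sqrt{\log n})$.*

The deterministic bound of Kantor and Kutten [9] is therefore optimal even among randomized algorithms. In the Euclidean plane the other term dominates. There $\beta_n=\Omega(\log n/\log\log n)$ [1], so $R_n=\Theta(\beta_n)$.

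Comparing the two readings of Theorem 2.1, and using $\beta_n\le\gamma_n$, gives a general statement about randomization.

**COROLLARY 7.3.** *In every metric space,*
$$R_n^{\rm det}=\Theta\big(R_n^{\rm rand}+\beta_n^{\rm det}\big)\qquad\text{and}\qquad R_n^{\rm det}=O\big((R_n^{\rm rand})^2\big).$$
*A ratio independent of the number of requests is achievable if and only if the greedy Steiner algorithm achieves one.*

### 7.1 Integer Times and Additive Constants

The model of [5] groups requests into batches at integer times. Competitive analysis also commonly allows an additive constant. We show that the formula survives each of these changes.

**THEOREM 7.1.** *Suppose that all nonzero distances are at least 1. The ratio remains $\Theta(\beta_n+\sqrt{\gamma_n})$ when requests and operations are confined to the times $0,1,2,\ldots$.*

*Proof.* Between batches, Algorithm Trail only deletes servers. As in [5], we perform in advance, at the end of each batch, the deletions due before the next one. This gives the upper bound. Lemma 6.1 is unchanged.

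In Lemma 6.2, take $\varepsilon$ to be a power of two between $\frac12\sqrt{Z/G}$ and $\sqrt{Z/G}$. Discard the classes with $2^i<1/\varepsilon$. All remaining request times are integers, and the discarded weight is at most $2Z\log_2(1/\varepsilon)$. If $G/Z$ exceeds a suitable constant, the remaining weight lies between $G/4$ and $G$. The same calculation then gives a ratio of $\Omega(\sqrt{G/Z})$. For smaller $G/Z$ this bound is trivial. □

**THEOREM 7.2.** *Let $\mathcal M$ be finite, let $n=\infty$, and allow real arrival times. If an algorithm has expected cost at most $c\cdot\mathrm{OPT}+\alpha$ on all instances, for a fixed $\alpha$, then $c=\Omega(\beta_\infty+\sqrt{\gamma_\infty})$.*

*Proof.* The bound on the online cost in Lemma 6.2 does not depend on the initial configuration. We can therefore repeat that instance in consecutive rounds, with fresh coins. A round lasts $\varepsilon2^I\le Z$, so keeping an extra offline server at $q_0$ adds at most $Z$ per round. Letting the number of rounds grow gives $c=\Omega(\sqrt{\gamma_\infty})$.

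Next, let $v(q_0,Z)$ be the optimal worst-case expected cost for online Steiner tree on sequences that start at $q_0$ and have Steiner cost at most $Z$. Restarting with doubled guesses of $Z$ shows that $\beta_\infty\le4\sup v(q_0,Z)/Z$. Choose $q_0$ and $Z$ with $v(q_0,Z)\ge\beta_\infty Z/5$.

In each round the adversary waits for time $Z$ and then plays this restricted Steiner game within one batch. In the randomized case it draws a fresh sequence from an optimal distribution. Such a distribution exists by the minimax theorem, since terminals may be assumed distinct and the game is then finite. The offline cost is at most $2Z$ per round.

Consider a moment of the wait at which the algorithm has the fewest servers, say $k$. Its rent in the round is at least $kZ$. We obtain a Steiner algorithm by buying all its moves from that moment on. In addition, for each of the $k$ servers, we buy an edge from $q_0$ to the first terminal served by that server or its clones. These extra edges cost at most $kZ$. So the algorithm's expected cost in the round is at least $v(q_0,Z)$, and $c\ge\beta_\infty/10$. □
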